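# The minimax rate for detecting many small, well-separated jumps in a regression curve

Claude

*Autonomous unpublished manuscript*

We test whether a regression function, observed on a uniform random design, lies in a Hölder ball of order $\beta\ge1$. Under the alternative it has at most $k\le n^{2/(4\beta+1)}$ jumps, spaced at least a constant times $1/k$ apart, and a continuous part of Hölder order $\gamma>\max\{5\beta/4,(8\beta-1)/6\}$. For Gaussian errors, the smallest detectable root mean square jump is of order
$$\min\big[\{n\psi(k)\}^{-\beta/(2\beta+1)},\ k^{-1/2}n^{-(2\beta-1)/(4\beta+1)}\big],$$
where $\psi(k)$ equals $k^{1/4}$, $\{k\log(ek)\}^{1/4}$ or $k^{(2\beta-1)/(6\beta)}$ according as $\beta<2$, $\beta=2$ or $\beta>2$. Jumps that cannot be told from steep slopes one at a time can therefore be detected together. The test uses $k$ and needs only a bounded error variance. Not knowing $k$ costs at most a factor of order $(\log n)^{1/2}$. The lower bound holds even for step functions with exactly $k$ jumps of equal magnitude.

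Keywords: composite null hypothesis; Hölder class; jump points; minimax testing; moment matching; nonparametric regression

AMS Subject Classification: 62G08; 62G10; 62C20

## 1. Introduction

A jump in a regression curve and a short steep slope can have very different meanings, yet noisy data separate them only when the jump is large enough. We study how much this improves when the curve has many jumps. The observations $\{(X_i,Y_i)\}_{i=1}^n$ are i.i.d. from the model
$$Y=m(X)+\sigma\varepsilon,\qquad X\in[0,1].\tag{1}$$

Most jump detectors search for one large local contrast. See Müller (1992) and Wu and Chu (1993) for kernel methods, Wang (1995) for wavelets, and Qiu and Yandell (1998) and Spokoiny (1998) for local polynomials. Wu and Zhou (2019) allow a growing number of shrinking jumps, each large enough to be found on its own. For one jump in a curve of Hölder order $\beta$, the detection rate is $(\log n/n)^{\beta/(2\beta+1)}$; Bibinger, Jirak, and Vetter (2017) prove matching bounds of this order in a volatility model. The closest earlier attempt to pool jumps is the test of Müller and Stadtmüller (1999), which estimates the sum of their squares.

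Ma and Yang (2011) stated the problem as $\|\mathbf c\|_2=0$ against $\|\mathbf c\|_2>0$, where $\mathbf c$ is the vector of jumps. They derived the null limit of the largest difference of a spline fit at neighbouring knots and left its behaviour under the alternative open. Their simulation shows a common situation: the null hypothesis grants only one or two derivatives, while the curve carrying the jump is much smoother. We keep these two roles of smoothness apart. The level must hold over a whole Hölder ball of order $\beta$, and power is required when the continuous part has a higher order $\gamma$.

For a single jump, the extra smoothness removes only the logarithm. This agrees with the limits on adaptation found by Low (1997) and Armstrong and Kolesár (2018). For many well-separated jumps we show that it gains a power of their number, and we determine that power under the assumptions of Section 2. If the locations and signs of $k$ jumps were known, averaging their contrasts would replace $n$ by $nk$ in the rate. When they are unknown and $1\le\beta<2$, the correct replacement is $nk^{1/4}$, until $k$ is so large that a global quadratic test takes over. The law changes at $\beta=2$.

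The test for $\beta\le2$ rests on an inequality. For every function in the null class, a certain cubic functional of the local contrasts is bounded by a constant times a quadratic one. A jump violates this bound, and the violations can be estimated without bias and added. The lower bound replaces each jump by a smooth ramp. The variance lost at each scale is then restored by many small smooth oscillations, with finer scales spread farther from the ramp.

Unbiased estimation of polynomial functionals and moment matching are established tools; see Lepski, Nemirovski, and Spokoiny (1999), Ingster and Suslina (2003) and Cai and Low (2011). Kania, Manole, Wasserman, and Balakrishnan (2025) use moment matching for imprecise null hypotheses. We know of no earlier statement of the rates obtained here.

Section 2 contains the theorems, Section 3 the test, and Section 4 the cases $\beta=1,2$. The upper and lower bounds are proved in Appendices 1 and 2.

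## 2. Main results

For $\beta\ge1$ and $b=\lceil\beta\rceil-1$, write $|g|_\beta=\sup_{x\ne x'}|g^{(b)}(x)-g^{(b)}(x')|/|x-x'|^{\beta-b}$. The null class is
$$\mathcal F_0=\{m:\ |m|_\beta\le L,\ \|m\|_\infty\le B\}.$$
The alternative $\mathcal F_1(k,\delta)$ consists of the functions
$$m(x)=m_0(x)+\sum_{l=1}^{k'}c_lI(x\ge\tau_l),\qquad k'\le k,$$
such that, with $\tau_0=0$ and $\tau_{k'+1}=1$,
$$|m_0|_\gamma\le L',\qquad\|m\|_\infty\le B,\qquad\min_{0\le l\le k'}(\tau_{l+1}-\tau_l)\ge\lambda/k,\qquad\|\mathbf c\|_2^2\ge k\delta^2.$$
The risk of a possibly randomised test $\phi$ is
$$R(\phi;k,\delta)=\sup_{m\in\mathcal F_0}E_m\phi+\sup_{m\in\mathcal F_1(k,\delta)}E_m(1-\phi).$$
Define
$$\psi(k)=\begin{cases}k^{1/4},&1\le\beta<2,\\ \{k\log(ek)\}^{1/4},&\beta=2,\\ k^{(2\beta-1)/(6\beta)},&\beta>2,\end{cases}$$
$$\delta_n(k)=\min\big[\{n\psi(k)\}^{-\beta/(2\beta+1)},\ k^{-1/2}n^{-(2\beta-1)/(4\beta+1)}\big].\tag{2}$$
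We use the following assumptions.

(A1) The constants $1\le\beta<\gamma$, $L,L',B,\sigma>0$ and $0<\lambda\le1/4$ are fixed, and $1\le k\le n^{2/(4\beta+1)}$.

(A2) $X$ is uniform on $[0,1]$.

(A3) $E(\varepsilon\mid X)=0$ and $E(\varepsilon^2\mid X)\le1$.

(A4) For a fixed $\nu>0$, either $\delta_n(k)\ge k^{-\gamma}$ or $n\delta_n(k)^{2+1/\gamma}\ge n^\nu$.

Assumption (A2) is the design assumption of Ma and Yang (2011), and Assumption (A3) is weaker than their condition on the errors. Assumption (A4) keeps the continuous part from hiding the jumps. By Lemma A1, it holds for large $n$ and every $k$ in Assumption (A1) if
$$\gamma>\gamma_0=\max\{5\beta/4,\ (8\beta-1)/6\}.$$
For an arbitrary $\gamma>\beta$, it holds for $k$ up to a positive power of $n$.

THEOREM 2.1 *Under Assumptions* (A1)–(A4), *there is a constant $C$, depending only on the fixed constants, such that for every $A\ge1$ the test $\phi_{k,A}$ of Section 3 satisfies*
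$$R\{\phi_{k,A};k,A\delta_n(k)\}\le CA^{-2}+2e^{-n/6}.$$

THEOREM 2.2 *Under Assumptions* (A1) *and* (A2), *let $\varepsilon$ be standard normal and independent of $X$. For every $\alpha\in(0,1)$ there exist $A$ and $n_0$, not depending on $k$, such that*
$$\inf_\phi R\{\phi;k,\delta_n(k)/A\}\ge1-\alpha,\qquad n\ge n_0.$$
*This remains true when the alternative is restricted to step functions with exactly $k$ jumps, each of magnitude $\delta_n(k)/A$.*

Under the assumptions of both theorems, $\delta_n(k)$ is therefore the minimax rate, with no logarithmic gap.

When $\gamma>\gamma_0$, knowledge of $k$ can be dropped at a small cost. Apply $\phi_{k,A}$ for the powers of two in the range of Assumption (A1) and for the largest integer in that range, and reject if any of these tests rejects. For $k\le k'\le2k$ one has $\mathcal F_1\{k,\sqrt2A\delta_n(k)\}\subset\mathcal F_1\{k',A\delta_n(k')\}$. Hence the combined test has risk at most $CA^{-2}\log n+o(1)$ at $\sqrt2A\delta_n(k)$, for all $k$ in the range simultaneously.

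Some extra smoothness of the continuous part is necessary, as a standard second moment argument shows.

PROPOSITION 2.3 *In the setting of Theorem 2.2, take $\gamma=\beta$ instead of $\gamma>\beta$. If $k\le n^\kappa$ for a fixed $\kappa<1/(4\beta+2)$, then $\inf_\phi R\{\phi;k,c_0(\log n/n)^{\beta/(2\beta+1)}\}\to1$ for some $c_0>0$.*

## 3. Implementation

Write $\delta=\delta_n(k)$ and set
$$\rho=n\delta^{2+1/\beta},\qquad u=\lambda\delta^{1/\beta}/100,\qquad W_0=(k\delta^{1/\beta})^{-1},$$
$$W=\min(\rho^{-1},W_0),\qquad S=\min(W_0,\delta^{1/\gamma-1/\beta}).$$
Up to constants, $u$ is the width that a null function needs to imitate a jump of height $\delta$, and $\rho$ is the information separating that ramp from the jump. In this section and Appendix 1, lengths are measured in units of $u$ and heights in units of $\delta$. The jumps are then at least $100W_0$ from each other and from the ends of $[0,1/u]$.

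Choose a polynomial $P$ with $\int_1^2P(x)x^j\,dx=I(j=0)$ for $0\le j\le\lceil\gamma\rceil$. Let $K(x)=\operatorname{sgn}(x)P(|x|)I(1\le|x|\le2)$. The contrast at location $t$ and scale $s$ is
$$\theta_s(t)=\frac1{\delta su}\int K\Big(\frac{x/u-t}{s}\Big)m(x)\,dx.$$
The constants $C_1,C_2,\eta,D$ below are chosen in Appendix 1. They depend only on the fixed constants.

*Step 1: splitting.* Let $d=\max(2,\lceil1/\nu\rceil)$ and $n'=n/(2d+8)$. Draw $d+4$ independent Poisson$(n')$ numbers. If their sum exceeds $n$, accept. Otherwise form consecutive subsamples of these sizes and compute
$$\hat\theta^{(i)}_s(t)=\frac1{n'\delta su}\sum_{(X,Y)\text{ in subsample }i}K\Big(\frac{X/u-t}{s}\Big)Y.$$

*Step 2: screening.* Cut $[0,1/u]$ into blocks $I$ of length $W$ with centres $t_I$. Discard those with $t_I$ within $10W_0$ of an end. If $W=W_0$, retain all remaining blocks. Otherwise retain $I$ when
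$$|\hat\theta_s^{(i)}(t_I)|\ge C_1\quad\text{for all }5\le i\le d+4\text{ and all }s\in\{W,2W,4W,\dots\},\ s\le S.$$
Let $\mathcal I$ be the set of retained blocks.

*Step 3: block statistics.* If $\beta>2$, or if the second term attains the minimum in Equation (2), put $r=2$, $h=W^{-1/(2\beta-1)}$ and
$$\hat G=h^{-1}\int_I\hat\theta_h^{(1)}\hat\theta_h^{(2)}\,dt,\qquad T_I=\hat G-2C_2.$$

Otherwise put $r=4$. Let $J=0$ if $\beta<2$, and $J=\lfloor(\log_2W)/100\rfloor$ if $\beta=2$. With $h_j=2^{-j}$ and $H_j=2^{3j+1}$, define
$$\hat U=\frac1{J+1}\sum_{j=0}^J\frac1{h_j}\int_I\hat\theta^{(1)}_{h_j}\hat\theta^{(2)}_{h_j}\hat\theta^{(3)}_{H_j}\,dt,\qquad
\hat G=\frac1{J+1}\sum_{j=0}^J\sum_{s\in\{h_j,H_j\}}\frac1s\int_I\hat\theta_s^{(1)}\hat\theta_s^{(2)}\,dt.$$
Let $\hat a_i=\hat\theta^{(i)}_{5W}(t_I)$, $\hat y'=D^2+\hat a_1\hat a_2$ and $\hat y=D^2+\hat a_3\hat a_4$, and set
$$T_I=\hat a_4\hat U-\eta\,\hat y\,(\hat y'+\hat G).$$
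Here $\hat U$ and $\hat G$ estimate the cubic and quadratic functionals mentioned in Section 1. The coarse contrast $\hat a_4$ supplies the sign of the jump.

*Step 4: decision.* Reject when $T=\sum_{I\in\mathcal I}T_I>A^rk/10$.

## 4. Examples

The constant and linear splines of Ma and Yang (2011) correspond to $\beta=1$ and $\beta=2$. Table 1 gives the rates in these cases. In both, one extra derivative of the continuous part is more than enough.

Table 1. Minimax rates under Gaussian errors.

| Null order | Continuous part | Rate for smaller $k$ | Order of $k$ at the change | Rate for larger $k$ | Largest $k$ |
|---|---|---|---|---|---|
| $\beta=1$ | $\gamma>5/4$ | $n^{-1/3}k^{-1/12}$ | $n^{8/25}$ | $n^{-1/5}k^{-1/2}$ | $n^{2/5}$ |
| $\beta=2$ | $\gamma>5/2$ | $n^{-2/5}\{k\log(ek)\}^{-1/10}$ | $n^{1/6}(\log n)^{1/4}$ | $n^{-1/3}k^{-1/2}$ | $n^{2/9}$ |

Whenever $k\to\infty$ one has $\rho\to0$. Replacing any one jump of size comparable to $\delta_n(k)$ by a ramp then changes the law of the data negligibly. For $\beta=1$ and $k/n^{2/7}\to\infty$, one even has $n\delta_n(k)^2/k\to0$. In that range a segment of length $1/k$ cannot reveal a change of level of this size, yet the test still detects the presence of discontinuities.

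These results concern rates. We have not tuned the constants or studied finite-sample performance. The rate when Assumption (A4) fails and the exact cost of not knowing $k$ remain open.

## Appendix 1

### A.1. Preliminaries

The letter $C$ denotes positive constants that depend only on the fixed constants, and not on $n$, $k$ or $A$. Put
$$p=1+3/(2\beta-1).$$
Since $1\le\psi(k)\le k^{1/2}$, Assumption (A1) gives
$$n^{-2\beta/(4\beta+1)}\le\delta_n(k)\le k^{-\beta}.\tag{A.1}$$
The statements that $\delta$ is at most the first and the second term of Equation (2) are equivalent, respectively, to
$$\rho\psi(k)\le1,\qquad k\rho^2W_0^{-p}\le1.\tag{A.2}$$
Equality holds for the term that attains the minimum.

LEMMA A1 *Assumption* (A4) *holds for large $n$ and all $k$ in Assumption* (A1) *if $\gamma>\gamma_0$. For any $\gamma>\beta$, it holds when $k\le n^\kappa$ with $\kappa/2<\gamma/(2\gamma+1)-\beta/(2\beta+1)$.*

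*Proof* Fix $\gamma'\in(\gamma_0,\gamma)$, let $k_1=n^{1/(2\gamma'+1)}$, and regard $\delta_n$ as a decreasing function of a real argument. For $k\ge k_1$ we have $n\le k^{2\gamma'+1}$. The first term of Equation (2) is then at least $k^{-\gamma'}$, because $\psi(k)\le k^{\gamma'/\beta-1}$ for large $n$. So is the second, because $\gamma'\ge(8\beta-1)/6$.

For $k\le k_1$, we get $\delta_n(k)\ge\delta_n(k_1)\ge n^{-\gamma'/(2\gamma'+1)}$. This gives the second alternative in Assumption (A4), with $\nu=(1-\gamma'/\gamma)/(2\gamma'+1)$. The last claim follows from $\delta_n(k)\ge k^{-1/2}n^{-\beta/(2\beta+1)}$. ■

Assumptions (A1)–(A4) are in force for the rest of this appendix.

LEMMA A2 *One has $1\le W\le S\le W_0\le n$, and either $S=W_0$ or $S\ge n^\nu W$. If $r=2$, then $\rho^{-2}W^p\le k$. If $r=4$, then $\rho^{-4}\le Ck(J+1)$.*

*Proof* Equations (A.1) and (A.2) give $\rho\le1$ and $1\le W_0\le n$. If $S<W_0$, then $\delta<k^{-\gamma}$, so Assumption (A4) gives $S=n\delta^{2+1/\gamma}/\rho\ge n^\nu W$.

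Let $r=2$. Either $\rho^{-2}W_0^p=k$, or $\beta>2$ and $\rho^{-2-p}=\psi(k)^{2+p}=k$. Both imply $\rho^{-2}W^p\le k$.

Let $r=4$, so that $\rho^{-1}=\psi(k)$. The case $\beta<2$ is immediate. For $\beta=2$, Equation (A.2) gives $W_0^2\ge k\rho^2$. Hence $W\ge\{k/\log(ek)\}^{1/4}$ and $\log(ek)\le C(J+1)$. ■

Extend the data to an infinite i.i.d. sequence and ignore the early acceptance in Step 1. By Chernoff's bound, this changes each error probability by at most $e^{-n/6}$. The subsamples are now independent Poisson processes. Consequently $E\hat\theta_s^{(i)}(t)=\theta_s(t)$, and $E(Y^2\mid X)\le B^2+\sigma^2$ gives
$$|\operatorname{cov}\{\hat\theta_s^{(i)}(t),\hat\theta_{s'}^{(i)}(t')\}|\le\frac{C}{\rho\max(s,s')}\,I\{|t-t'|\le4\max(s,s')\}.\tag{A.3}$$

The kernel $K$ annihilates polynomials of degree at most $\lceil\gamma\rceil$. By Taylor's formula,
$$|\theta_s(t)|\le Cs^\beta\quad\text{under the null.}\tag{A.4}$$
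The function $\omega(z)=\int_z^\infty K$ is bounded, equals 1 on $[-1,1]$ and vanishes outside $[-2,2]$. Since $Su\le\delta^{1/\gamma}$ and $\gamma>1$, under the alternative and for $s\le5S$,
$$\theta_s(t)=\sum_lc_l\,\omega\Big(\frac{\tau_l-t}s\Big)+e_s(t),\qquad|e_s(t)|\le Cs/S.\tag{A.5}$$
Choose $C_1$ so that $|e_s|\le C_1-1$ for $s\le S$. We may assume $A\ge8C_1$, since otherwise Theorem 2.1 holds by enlarging $C$.

Under $\mathcal F_1(k,A\delta)$, put $\Sigma=\sum_l|c_l|^r$. In our units $\sum_lc_l^2\ge A^2k$, so $\Sigma\ge A^rk$ by the Cauchy–Schwarz inequality.

LEMMA A3 *Under the alternative, $E|\mathcal I|\le Ck$. With probability at least $1-CA^{-2}$, the jumps lying in retained blocks contribute at least $\Sigma/2$ to $\Sigma$.*

*Proof* There are at most $CkW_0/W$ blocks, so both claims are clear if $W=W_0$. Otherwise $W=1/\rho$, and a contrast at scale $s$ has variance at most $CW/s$.

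Let $s$ be a screening scale. By Chebyshev's inequality, a block whose centre is farther than $2s$ from every jump is retained with probability at most $(CW/s)^d$. At most $Cks/W$ centres are within $4s$ of a jump. Summing over dyadic distances and using Lemma A2,
$$E|\mathcal I|\le Ck\sum_{i\ge0}2^{i(1-d)}+Ck\frac{W_0}W\Big(\frac WS\Big)^d\le Ck.$$

If $\tau_l\in I$ and $|c_l|\ge A/2$, then $|\theta_s(t_I)|\ge A/2-C_1$ at every screening scale. Thus $I$ is dropped with probability at most $CA^{-2}\sum_i2^{-i}$. By Markov's inequality, dropped jumps of this size contribute at most $\Sigma/4$, except with probability $CA^{-2}$. The smaller jumps contribute at most $k(A/2)^r\le\Sigma/4$. ■

### A.2. Mean calculation

For a given block, let $G,U,a,y$ be the means of $\hat G,\hat U,\hat a_i,\hat y$, so that $y=D^2+a^2$. Define
$$q_I=1+G\quad(r=2),\qquad q_I=y(y+G)\quad(r=4).$$
The statistic $T_I$ uses only data within $10W$ of $t_I$. Under the alternative, this range contains at most one jump. Let $c_I$ be its height, with $c_I=0$ if there is none, and let $\iota_I$ be the indicator that it lies in $I$.

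LEMMA A4 *The constants $C_2,\eta$ and $D\ge1$ can be chosen so that $ET_I\le-q_I/C$ under the null, while under the alternative*
$$q_I\le C(1+|c_I|^r),\qquad ET_I\ge\begin{cases}\iota_Ic_I^2/2-C,&r=2,\\ \iota_Ic_I^4-c_I^4/100-C,&r=4.\end{cases}$$

*Proof* Under the alternative, write $c=c_I$ and let $\tau$ be the location of that jump. For $s\le5W$, Equation (A.5) gives $|e_s|\le C$ and $s^{-1}\int_Ie_s^2\le C$. Also, if $\tau\in I$ and $h\le1$, then $\{t\in I:|t-\tau|\le h\}$ has length at least $h$.

Let $r=2$. Under the null, Equation (A.4) gives $G\le CWh^{2\beta-1}=C$. Take $C_2\ge1$ to be such a bound. Then $ET_I\le-C_2\le-q_I/2$. Under the alternative, the preceding facts give $\iota_Ic^2/2-C\le G\le C(1+c^2)$.

Let $r=4$, so that $ET_I=aU-\eta q_I$. Under the alternative, $a^2+G\le C_3(1+c^2)$, where $C_3$ does not depend on $D$ or $\eta$. For $(h,H)=(h_j,H_j)$ we have $H\ge2h$, so $\omega\{(\tau-t)/H\}=1$ wherever $\omega\{(\tau-t)/h\}\ne0$. Expanding Equation (A.5),
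$$h^{-1}\int_I\theta_h^2\theta_H\,dt=w_jc^3+O(1+c^2),\qquad w_j=h^{-1}\int_I\omega^2\Big(\frac{\tau-t}h\Big)dt\in[\iota_I,C].$$
If $w_j>0$, then $|\tau-t_I|\le5W$ and $a=c+O(1)$. In every case $|a|\le C(1+|c|)$. Hence $aU\ge\iota_Ic^4-C(1+|c|^3)$.

Take $\eta=1/(400C_3^2)$. For any fixed $D$, we get $\eta q_I\le c^4/200+C$. The cubic error term is also at most $c^4/200+C$. This proves the claims under the alternative.

Under the null, note that $h_j^{2\beta-1}H_j=2$, since either $j=0$ or $\beta=2$. By Equation (A.4),
$$h^{-1}\theta_h^2|\theta_H|\le Ch^{\beta-1}|\theta_h\theta_H|\le C_4(\theta_h^2/h+\theta_H^2/H).$$
Thus $|U|\le C_4G$. Take $D=\max(1,C_4/\eta)$. As $|a|\le y/(2D)$, we obtain $aU\le\eta yG/2$ and $ET_I\le-\eta q_I/2$. ■

### A.3. Variance calculation

LEMMA A5 *Under either hypothesis, $\operatorname{var}T_I\le Ckq_I$ if $r=2$, and $\operatorname{var}T_I\le C(kq_I+k^{1/2}q_I^{3/2})$ if $r=4$.*

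*Proof* In an integral $\int_I\prod_i\hat\theta^{(i)}_{s_i}\,dt$, write each factor as its mean plus a centred term and expand. Consider the term whose centred factors are indexed by a nonempty set $\mathcal E$. By Equation (A.3) and $2|xx'|\le x^2+x'^2$, its variance is at most
$$C\Big(\min_{i\in\mathcal E}s_i\Big)\prod_{i\in\mathcal E}(\rho s_i)^{-1}\int_I\prod_{i\notin\mathcal E}\theta_{s_i}^2\,dt.\tag{A.6}$$
For $r=2$, this gives $\operatorname{var}\hat G\le C\{W\rho^{-2}h^{-3}+G/(\rho h)\}$. The claim follows because $(\rho h)^{-1}\le W\rho^{-2}h^{-3}=\rho^{-2}W^p\le k$.

Let $r=4$. Put $q=q_I$, $\Xi=W^{1/2}$ and $v=(\rho W)^{-1}\ge1$. Then $2^{50J}\le\Xi$ and $J+1\le C\Xi$. By Lemma A2 and $W\le1/\rho$,
$$\frac{\rho^{-4}}{\Xi}\le\frac{C\rho^{-4}}{J+1}\le Ck,\qquad\frac\Xi\rho\le\frac{\rho^{-2}}\Xi\le Ck^{1/2}.\tag{A.7}$$
We also use $1\le y\le q^{1/2}$, $yG\le q$ and $y^2G\le q^{3/2}$.

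For $t\in I$ and $s\in\{h_j,H_j\}$, we have $\theta_s(t)^2\le C2^{12J}y$. Under the null this follows from Equation (A.4). Under the alternative, either a jump lies within $5W$ of $t_I$, in which case $a=c_I+O(1)$, or $\theta_s(t)=O(1)$. Therefore $G\le C2^{13J}Wy$ and $|U|\le C2^{6J}y^{1/2}G$, so that
$$G^2\le CW\Xi\,yG,\qquad U^2\le CW\Xi\,y^2G.\tag{A.8}$$

Equation (A.6) yields
$$\operatorname{var}\hat G\le C\Xi(W\rho^{-2}+\rho^{-1}G).$$
Let $N_j$ be the fully centred part of the $j$th summand of $\hat U$. For $j\le j'$, Equation (A.3) gives
$$|EN_jN_{j'}|\le\frac{CWh_j}{h_jh_{j'}(\rho h_j)^2\rho H_{j'}}\le CW\rho^{-3}4^{j-j'}.$$
Applying Equation (A.6) to the other parts, and convexity to their average over $j$,
$$\operatorname{var}\hat U\le C\Big(\frac{W\rho^{-3}}{J+1}+\Xi\rho^{-2}G+\Xi\rho^{-1}yG\Big).$$

Finally, $\operatorname{var}\hat a_i\le Cv$, $\operatorname{var}\hat y\le C(v^2+vy)$ and $E\hat y^2\le C(y^2+v^2)$. For independent variables, $\operatorname{var}(PQ)=EP^2\operatorname{var}Q+(EQ)^2\operatorname{var}P$. Together with Equation (A.8), this gives
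$$\operatorname{var}(\hat a_4\hat U)\le Cvy\operatorname{var}\hat U+CvU^2\le C\Big\{\frac{\rho^{-4}y}{J+1}+\frac{\rho^{-3}yG}\Xi+\Big(\frac{\rho^{-2}}\Xi+\frac\Xi\rho\Big)y^2G\Big\},$$
$$\operatorname{var}(\hat y\hat G)\le C(y^2+v^2)\operatorname{var}\hat G+Cv^2yG^2\le C\Big\{\frac{\rho^{-4}y^2}\Xi+\frac{\rho^{-3}G}\Xi+\Big(\frac{\rho^{-2}}\Xi+\frac\Xi\rho\Big)y^2G\Big\},$$
$$\operatorname{var}(\hat y\hat y')\le C(v^4+vy^3).$$
By Equation (A.7), which also gives $v^4\le Ck$, each is at most $C(kq+k^{1/2}q^{3/2})$. ■

### A.4. Proof of Theorem 2.1

Condition on the screening subsamples, which are independent of all the $T_I$. Put $Q=\sum_{I\in\mathcal I}q_I$. Statistics of blocks whose centres are more than $20W$ apart are independent. Lemma A5 therefore gives
$$\operatorname{var}T\le Ck^{2/r}(k+Q)^{2-2/r}.\tag{A.9}$$
Under the null, $ET\le-Q/C$ by Lemma A4. Chebyshev's inequality gives
$$P(T>A^rk/10)\le\frac{Ck^{2/r}(k+Q)^{2-2/r}}{(A^rk+Q)^2}\le CA^{-2}.$$

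Under the alternative, each jump is within $10W$ of at most 21 block centres. On the event in Lemma A3, Lemma A4 gives, for both values of $r$,
$$ET\ge\Sigma/4-C_5|\mathcal I|,\qquad Q\le C(|\mathcal I|+\Sigma).$$
By Lemma A3 and Markov's inequality, $C_5|\mathcal I|\le A^2k/20\le\Sigma/20$ except with probability $CA^{-2}$. In that case $ET\ge\Sigma/5$ and $Q\le C\Sigma$, while the critical value is at most $\Sigma/10$. By Equation (A.9), the probability of acceptance is at most $C(k/\Sigma)^{2/r}\le CA^{-2}$. Adding the error from Step 1 completes the proof. ■

## Appendix 2

### B.1. Preliminaries

The first lemma is a multivariate form of the usual moment comparison for Gaussian mixtures; compare Cai and Low (2011) and Wu and Yang (2020). Tensors carry the Euclidean norm.

LEMMA B1 *Let $F_0,F_1$ be random vectors of the same dimension and of norm at most $R$. Let $P_i$ be the law of $F_i$ plus independent standard Gaussian noise. If $\|EF_1^{\otimes s}-EF_0^{\otimes s}\|\le R^s\xi$ for all $s\ge1$, then $\chi^2(P_1,P_0)\le e^{5R^2}\xi^2$.*

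*Proof* Subtract $EF_0$ from both vectors. By the binomial expansion, the new moment differences $M_s$ satisfy $\|M_s\|\le(2R)^s\xi$. Let $p_i$ be the mixture densities and $\varphi$ the standard normal density. Jensen's inequality gives $p_0\ge e^{-R^2/2}\varphi$. Expanding the identity $\int\varphi(z-x)\varphi(z-x')/\varphi(z)\,dz=e^{\langle x,x'\rangle}$ gives
$$\int(p_1-p_0)^2/\varphi=\sum_{s\ge1}\|M_s\|^2/s!\le e^{4R^2}\xi^2.$$
The two bounds imply the claim. ■

Let $V_1,V_2,\dots$ be independent and uniform on $[-1,1]$. Put $Z_0=0$, $Z_l=\sum_{i\le l}2^{-i}V_i$ and $Z=\lim_lZ_l$. The distribution function $\Phi$ of $Z$ is a rescaling of the function of Fabius (1966). It equals 0 on $(-\infty,-1]$ and 1 on $[1,\infty)$. It is infinitely differentiable, because the characteristic function of $Z$ decays faster than every power.

Define
$$\Delta_v(y)=\Phi(y-v)-\Phi(y/2),\qquad\Gamma_l(y,y')=E\Delta_{V_1}(2^ly)\Delta_{V_1}(2^ly').$$
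For $|v|\le1$, the function $\Delta_v$ vanishes outside $(-2,2)$ and is bounded by 1. Each of its derivatives is bounded uniformly in $v$. Moreover $E\Delta_{V_1}=0$, since $2Z$ is distributed as $V_1$ plus an independent copy of $Z$.

The martingale $P(Z\le y\mid V_1,\dots,V_l)=\Phi\{2^l(y-Z_l)\}$ converges to $I(y\ge Z)$ and has increments $\Delta_{V_l}\{2^l(y-Z_{l-1})\}$. Hence
$$\operatorname{cov}\{I(y\ge Z),I(y'\ge Z)\}=\sum_{l\ge1}E\,\Gamma_l(y-Z_{l-1},y'-Z_{l-1}).\tag{B.1}$$

### B.2. A random step and its smooth imitation

The symbols $W,W_0,J,u,\delta,\rho$ are defined afresh in this appendix. Let $W$ be large, and let $J\ge1$ be the largest integer with $16\cdot2^{(2\beta-1)J}\le W$. Put
$$W_l=\min(16\cdot2^{(2\beta-1)l},W),\qquad N_l=2\lceil2^{2\beta l}\rceil.$$
For $l=1,\dots,J$ in turn, lay $N_l$ intervals of length $2^{2-l}$ end to end, working outwards from the origin with half on each side. The intervals of level $l$ lie in $[-W_l,W_l]$. Their centres $z_{li}$ form a symmetric set.

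Let $\tau$ have density $\pi(t)=W^{-1}\Phi'(t/W)$, and let the $V_{li}$ be uniform on $[-1,1]$. All these variables are independent of each other and of $Z$. Define
$$f(y)=I(y\ge\tau+Z),$$
$$g(y)=\Phi(y-\tau)+\sum_{l=1}^J\sum_{i=1}^{N_l}N_l^{-1/2}\Delta_{V_{li}}\{2^l(y-\tau-z_{li})\}.$$
Both functions equal 0 for $y<-2W$ and 1 for $y>2W$. Given $\tau$, both have mean $\Phi(y-\tau)$ and differ from it by at most 1. The terms of the double sum have non-overlapping supports and $N_l^{-1/2}2^{\beta l}\le1$. Thus $|g|_\beta\le C$, uniformly in $W$.

Put
$$M_s(y_1,\dots,y_s)=E\prod_if(y_i)-E\prod_ig(y_i).$$
Let $\ell(W)$ equal $1$, $\log(eW)$ or $W^{2-p}$ according as $\beta<2$, $\beta=2$ or $\beta>2$.

LEMMA B2 *Let $\mu$ be a measure on $[-4W,4W]$ with $\mu(I)\le C\max(|I|,2^{-J})$ for every interval $I$. Then $M_1=0$ and*
$$\int M_2^2\,d\mu^{\otimes2}\le CW^{-p},\qquad\int M_s^2\,d\mu^{\otimes s}\le C^sW^{s-4}\ell(W),\quad s\ge3.$$

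*Proof* Call a pair of distinct indices $\{i,j\}$ close if $|y_i-y_j|\le2$. Given $\tau$, the randomness of $f$ is confined to one interval of length 2. That of $g$ consists of independent pieces on intervals of length at most 2. If there is no close pair, both conditional expectations therefore factor into $\prod_i\Phi(y_i-\tau)$, and $M_s=0$. In particular $M_1=0$.

*At least two close pairs.* Let $\zeta$ be either $f-\Phi(\cdot-\tau)$ or $g-\Phi(\cdot-\tau)$. Since $\pi\le C/W$ and $\int\Gamma_l(t,t)\,dt\le C2^{-l}$, we have $E\zeta(y)^2\le C/W$ for every $y$.

Expand $\prod_i\{\Phi(y_i-\tau)+\zeta(y_i)\}$. The term without $\zeta$ is the same for $f$ and $g$, and the linear terms have mean zero. Every other term is at most $\sum_i\zeta(y_i)^2$ in absolute value. Thus $|M_s|\le C^s/W$ everywhere. The set with at least two close pairs has measure at most $C^sW^{s-2}$, so it contributes at most $C^sW^{s-4}$.

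*Exactly one close pair.* Suppose it is $\{1,2\}$; the number of choices is absorbed in $C^s$. Given $\tau$, the pair of values at $y_1,y_2$ and the individual values at $y_3,\dots,y_s$ are independent, both for $f$ and for $g$. Put $H(t)=\pi(t)\prod_{i\ge3}\Phi(y_i-t)$. Equation (B.1) and a change of variable give
$$M_s=\sum_{l\ge1}\int\Gamma_l(y_1-t,y_2-t)\,b_l(t)\,dt,$$
$$b_l(t)=EH(t-Z_{l-1})-\frac{I(l\le J)}{N_l}\sum_iH(t-z_{li}).$$
The integrand vanishes unless $|t-y_1|\le1$. With $\chi_l=I(|y_1-y_2|\le2^{2-l})$,
$$\int|\Gamma_l(y_1-t,y_2-t)|\,dt\le C2^{-l}\chi_l.$$

If $s=2$, then $H=\pi$. The shifts in $b_l$ are symmetric and bounded by $W_l$, so Taylor's formula gives $|b_l|\le CW_l^2/W^3$ for $l\le J$. The same bound holds for $l>J$, where $W_l=W$. By the triangle inequality,
$$\|M_2\|_{L^2(\mu^{\otimes2})}\le C\sum_l2^{-l}W_l^2W^{-3}\big(W2^{-\min(l,J)}\big)^{1/2}\le CW^{-1/2}2^{-3J/2}.$$
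Here the terms increase geometrically up to $l=J$, since $2(2\beta-1)>3/2$, and decrease geometrically for $l>J$. As $2^{-J}\le CW^{-1/(2\beta-1)}$, this is the first bound.

Let $s\ge3$. For $|t-y_1|\le1$, the factor $\Phi(y_i-t+z)$ is constant on $|z|\le W_l$ unless $|y_i-y_1|\le3W_l$. Hence, for all $l$,
$$|b_l(t)|\le\frac CW\Big\{\frac{W_l}W+\sum_{i\ge3}I(|y_i-y_1|\le3W_l)\Big\}.$$
Fix one of the $s-1$ terms in braces and call it $\vartheta_l$, so that $0\le\vartheta_l\le1$. Then
$$\int\Big(\sum_l2^{-l}\chi_l\vartheta_l\Big)^2d\mu^{\otimes s}\le2\sum_{l\le l'}2^{-l-l'}\int\chi_{l'}\vartheta_l\,d\mu^{\otimes s}\le C^sW^{s-2}\sum_{l\le l'}2^{-l-l'-\min(l',J)}W_l.$$
The last sum is at most
$$C\Big\{\sum_{l\le J}2^{(2\beta-4)l}+2^{-3J}W\Big\}\le C\ell(W).$$
Multiplying by $W^{-2}$ and combining the $s-1$ terms proves the second bound. ■

### B.3. Proof of Theorem 2.2

Put
$$\delta=\delta_n(k)/A,\quad u=(C_0\delta/L)^{1/\beta},\quad\rho=n\delta^{2+1/\beta},\quad W_0=(8ku)^{-1},\quad W=\min(\rho^{-1},W_0),$$
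where $C_0$ is a large constant depending only on $\beta$. Equations (A.1) and (A.2) imply
$$\rho\psi(k)\le A^{-2},\qquad k\rho^2W_0^{-p}\le CA^{-2},\qquad W_0\ge A^{1/\beta}/C.\tag{B.2}$$
Thus $W$ is as large as Section B.2 requires once $A$ is large.

*The priors.* Divide $[0,1]$ into $k$ equal cells with centres $x_j$. In cell $j$ use the coordinate $y=(-1)^{j-1}(x-x_j)/u\in[-4W_0,4W_0]$. Group the cells as $\{1,2\},\{3,4\},\dots$, with the last cell alone if $k$ is odd.

Independently for each group, draw one copy of $f$ and one of $g$, and a sign $\varsigma$. The sign is $+1$ if $W<W_0$ and uniform on $\{-1,1\}$ if $W=W_0$. On the cells of the group, set $m(x)=\varsigma\delta f(y)$ under the alternative and $m(x)=\varsigma\delta g(y)$ under the null.

The two cells of a group are mirror images, so the pieces join along constant stretches. The null function has $|m|_\beta\le C\delta u^{-\beta}\le L$ by the choice of $C_0$. Both functions are bounded by $2\delta$, which is at most $B$ for large $n$. The alternative, taken right-continuous, is a step function with exactly $k$ jumps of magnitude $\delta$. Each lies within $1/(4k)$ of a cell centre, so the function belongs to $\mathcal F_1(k,\delta)$.

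*The design.* By Chernoff's bound and a union bound over a grid, with probability tending to one every interval of length $t\ge n^{-1}\log n$ contains at most $Cnt$ design points. Condition on such a design. By Equation (A.1),
$$u2^{-J}\ge u/W\ge u\rho\ge c_An^{-3/5}$$
for some $c_A>0$, and this exceeds $n^{-1}\log n$ for $n\ge n_0$.

Fix a group. If $W<W_0$, observations with $|y|>4W$ have the same nonrandom mean under both priors and can be discarded. If $W=W_0$, there are none. Let $\mu$ place mass $\delta^2/(\sigma^2\rho)$ at the coordinate $y$ of each remaining design point of the group. Then $\mu$ satisfies the condition of Lemma B2, with a constant that does not depend on $A$.

*The divergence.* Let $F_1$ and $F_0$ be the vectors $\{m(X_i)/\sigma\}$ at these points under the alternative and null priors. Their squared norms are at most $C\rho W\le C$. Also,
$$\|EF_1^{\otimes s}-EF_0^{\otimes s}\|^2=(E\varsigma^s)^2\rho^s\int M_s^2\,d\mu^{\otimes s}.$$
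By Lemma B2, this is 0 for $s=1$ and at most $C\rho^2W^{-p}$ for $s=2$. For $s\ge4$ it is at most $C^s\rho^4\ell(W)$, because $\rho W\le1$. The last bound also holds for $s=3$, since either $\rho W=1$ or $E\varsigma^3=0$.

Lemma B1 now bounds the chi-square divergence of the group, and hence its Kullback–Leibler divergence, by $C\{\rho^2W^{-p}+\rho^4\ell(W)\}$. Given the design, the groups are independent. We have $W^{-p}\le W_0^{-p}+\rho^p$ and $\rho^{2+p}\le\rho^4\ell(1/\rho)$. The total divergence is therefore at most
$$C\{k\rho^2W_0^{-p}+k\rho^4\ell(1/\rho)\}\le CA^{-2},$$
where the last step uses Equation (B.2) and the definition of $\psi$.

By Pinsker's inequality, the total variation distance between the two unconditional mixtures is at most $C/A+o(1)$, uniformly in $k$. The risk of every test is at least one minus this distance. Choosing $A$ and then $n_0$ completes the proof. ■

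### B.4. Proof of Proposition 2.3

Let $\delta=c_0(\log n/n)^{\beta/(2\beta+1)}$ with $c_0\le1$, and $u=(C_0\delta/L')^{1/\beta}$. The middle half of each of the $k$ cells contains $M\ge1/(Cku)$ disjoint intervals of length $2u$. Choose one uniformly and independently in each cell. On a chosen interval with centre $z$, set
$$m(x)=\delta\big[I(x\ge z)-\Phi\{(x-z)/u\}\big],$$
and set $m=0$ elsewhere. This function belongs to $\mathcal F_1(k,\delta)$ with $\gamma=\beta$.

On the design event of Section B.3, each such piece has $\sum_im(X_i)^2/\sigma^2\le Cn\delta^2u\le Cc_0^2\log n$. The chi-square divergence of the mixture from the law with $m=0$ thus satisfies
$$1+\chi^2\le\big(1+n^{Cc_0^2}/M\big)^k\le\exp\big(Ck^2u\,n^{Cc_0^2}\big).$$
Since $2\kappa<1/(2\beta+1)$, the right side tends to 1 when $c_0$ is small enough. ■
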